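\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal A}

\title{A Short Proof of the Switching Potential Lower Bound in BSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilardi, Scquizzato, and Silvestri proved a lower bound on the communication
needed to evaluate a switching DAG, without recomputation, in the
bulk-synchronous parallel (BSP) model. Their bound depends on the number of
permutations the DAG can realize and on how many outputs a processor may hold.
This paper gives a short, self-contained proof of that bound, with the same
constants and for every number of processors. The proof regards each processor
as a single switch that cannot route backward in time, and multiplies the
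numbers of settings of these switches. It uses no auxiliary game, no simulation,
and no matching theorem. A separate short argument shows that the same bound
holds with recomputation, provided that each input is available to only one
processor.
\end{abstract}

\section{Introduction}\label{sec:introduction}

When the operations of an algorithm are spread over several processors, some
operands must travel, and one would like to know how much of this traffic is
unavoidable. In Valiant's BSP model~\cite{Valiant90}, traffic is measured by the
\emph{communication complexity} $H$, which charges each superstep for the
messages of its busiest processor. Bilardi, Scquizzato, and
Silvestri~\cite{BSS17} related $H$ to a combinatorial parameter of the directed
acyclic graph (DAG) of the computation. The parameter, called \emph{switching
potential}, counts the permutations obtained by using the nodes of the DAG as
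switches. Their theorem is the main ingredient of their tight bounds for the fast
Fourier transform (FFT) and for permutation networks.

We give a simpler proof of this theorem. We merge all the nodes evaluated by a
processor into one large switch, whose ports are dated by the schedule. A path
must leave such a switch later than it entered, and this makes the settings of
the switch easy to count.

\subsection{Previous Work}\label{sec:previous}

The theorem has a preliminary form in~\cite{BSS12}. The simplest earlier proof
known to us is the revised one in~\cite[Sections~3 and~4]{BSS17}. It defines an
\emph{envelope game} on the DAG and then proceeds through four lemmas. The first
turns the given algorithm into a BSP algorithm that plays the game. The second
transforms the algorithm again, by repeated use of Hall's theorem, so that every
superstep has degree at most one. The last two bound, from below and from above,
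the number of placements of all the envelopes on the machine, each by way of a
constrained maximization. This style of counting follows Aggarwal and
Vitter~\cite{AggarwalV88} and Aggarwal, Chandra, and Snir~\cite{AggarwalCS90}.

Two related works treat specific problems. Scquizzato and
Silvestri~\cite{ScquizzatoS14} bound the communication of the FFT, without
recomputation, under a hypothesis on the distribution of the work. Dong, Wang,
and Yi~\cite{DongWY26} bound the total volume needed to permute data with a fixed
communication pattern, by a relaxation that ignores timing.

The tools we use are classical. Comparing the permutations of a network with its
switch settings goes back to Shannon~\cite{Shannon50}. Our count for one switch
is the usual count of rook placements on a Ferrers board (see,
e.g.,~\cite{GoldmanJW75}), and we use $x\le e^{x-1}$ as in P\'olya's proof of
the inequality of the arithmetic and geometric means. Three ingredients have
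counterparts in~\cite{BSS17}: charging to one message the arcs that leave a node,
the occupancy numbers with a fixed sum, and the monotonicity of $(k!)^{1/k}$.
Everything we need is proved below.

\subsection{Overview of Results}\label{sec:results}

The following is Theorem~1 of~\cite{BSS17}; its terms are defined in
Section~\ref{sec:models}. Logarithms are in base two.

\begin{restatable}{theorem}{mainlb}\label{thm:main}
Let $G$ be a switching DAG with switching size $N$, switching potential $\gamma$,
and maximum out-degree $\Delta$. Suppose that a BSP algorithm $\A$ evaluates $G$
without recomputation on $p$ processors, and that the in-degrees of the output
nodes evaluated by any one processor add up to at most $U$, an integer with
$N/p\le U\le N$. Then
\[
H_\A\ \ge\
\begin{cases}
\dfrac{\log\bigl(\gamma/(U!)^{N/U}\bigr)}{\Delta p\log(N/p)}
  & \text{if } p\le N/e,\\[3ex]
\dfrac{e\log\bigl(\gamma/(U!)^{N/U}\bigr)}{\Delta N\log e}
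  & \text{otherwise.}
\end{cases}
\]
\end{restatable}

The whole proof is in Section~\ref{sec:technique}. It reads the given execution
as it stands, so no game is defined and no other algorithm is constructed.
Supersteps of any degree are handled directly, so Hall's theorem is not needed.
The count is made for one processor at a time, so the placements on the whole
machine are never tracked. Finally, one inequality covers both ranges of $p$.

The conclusions of~\cite{BSS17} ask whether the main bounds of that paper survive
recomputation. For Theorem~\ref{thm:main} the answer is yes, as long as the
inputs are not replicated.

\begin{restatable}{theorem}{reclb}\label{thm:rec}
Theorem~\ref{thm:main} remains true when recomputation is allowed, provided that
each input node is evaluated by only one processor.
\end{restatable}

Some restriction on the inputs is necessary, since processors that each hold all
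the inputs never have to communicate.

\subsection{Paper Organization}

Section~\ref{sec:models} fixes the model. Section~\ref{sec:technique} proves
Theorem~\ref{thm:main}. Section~\ref{sec:rec}, on which that proof does not
depend, proves Theorem~\ref{thm:rec} and applies it to the FFT.
Section~\ref{sec:conclusions} contains closing remarks.

\section{Models of Computation}\label{sec:models}

The setting is that of~\cite{BSS17}. We write $[k]=\{1,\dots,k\}$ and take
$0^0=1$.

\subsection{The BSP Model}

Processors $P_1,\dots,P_p$, with unbounded local memories, run through supersteps
$1,\dots,K$. A message has one sender and one receiver. If it is sent in
superstep $j$, the receiver can use it from superstep $j+1$ on. The
\emph{degree} $h_j$ is the largest number of messages that a processor sends or
receives in superstep $j$, and the communication complexity of an algorithm $\A$
is $H_\A=\sum_{j=1}^K h_j$. Our arguments apply to each execution separately.

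\subsection{Switching DAGs}

In a DAG $G=(V,E)$, the \emph{input} nodes are those of in-degree zero, the
\emph{output} nodes are those of out-degree zero, and the others are
\emph{internal}. An execution \emph{evaluates} $G$ if it evaluates every node
and, for each arc $(u,v)$, every evaluation of $v$ uses the result of an earlier
evaluation of $u$. To evaluate an input node is to read that input. Results move
between processors in messages, possibly through intermediaries. As
in~\cite{BSS17}, the unit of communication is one result: a message carries the
result of at most one evaluation. The execution is \emph{without recomputation}
if each node is evaluated exactly once.

\begin{definition}
$G$ is a \emph{switching DAG} if every internal node has equal in-degree and
out-degree. In that case the set $E_{\mathrm{in}}$ of arcs leaving input nodes
and the set $E_{\mathrm{out}}$ of arcs entering output nodes have the same
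cardinality $N$, the \emph{switching size} of $G$.
\end{definition}

We assume $N\ge1$, and number each of $E_{\mathrm{in}}$ and $E_{\mathrm{out}}$
from $1$ to $N$.

\begin{definition}
A \emph{routing} is a partition of $E$ into $N$ paths from input nodes to output
nodes. Its \emph{path $k$} is the one that begins with arc $k$ of
$E_{\mathrm{in}}$, and its \emph{permutation} maps $k$ to the number in
$E_{\mathrm{out}}$ of the last arc of path $k$. The \emph{switching potential}
$\gamma$ is the number of distinct permutations that arise from routings.
\end{definition}

A routing always exists: it suffices to pair the incoming arcs with the outgoing
arcs at every internal node.

\section{The Processor-Switch Technique}\label{sec:technique}

The proof has two steps. A lemma bounds $\gamma$ by a product with one factor for
each processor, and the theorem follows by regrouping this product by supersteps.
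Informally, $t_{ij}$ below is the number of paths present at $P_i$ when superstep
$j$ begins, and $s_{ij}$ is the number that leave during it. Let $U_i\le U$ be
the total in-degree of the output nodes evaluated by $P_i$, so that
$\sum_i U_i=N$.

\begin{lemma}\label{lem:product}
Under the hypotheses of Theorem~\ref{thm:main}, there are integers
$s_{ij},t_{ij}\ge0$, for $i\in[p]$ and $j\in[K]$, such that
$s_{ij}\le\Delta h_j$, $\sum_{i=1}^p t_{ij}=N$, and
\[
\gamma\ \le\ \prod_{i=1}^p\Bigl(U_i!\,\prod_{j=1}^K t_{ij}^{\,s_{ij}}\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Dates.} Call an arc $(u,v)$ \emph{crossing} if $u$ and $v$ are evaluated by
different processors. Its \emph{date} is the first superstep in which the
processor of $u$ sends the result of $u$. Node $u$ is evaluated no later than
this superstep and $v$ strictly later, so the dates of the crossing arcs on any
path strictly increase. Let $s_{ij}$ be the number of crossing arcs of date $j$
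that leave $P_i$. These arcs have at most $h_j$ distinct tails, hence
$s_{ij}\le\Delta h_j$.

\emph{Switches.} For each arc of $E_{\mathrm{in}}$, put a \emph{start mark} of
date $0$ on the processor of its tail. For each arc of $E_{\mathrm{out}}$, put an
\emph{end mark} of date $K+1$ on the processor of its head. The \emph{entries} of
$P_i$ are its start marks and the crossing arcs that enter it. Its \emph{exits}
are its $U_i$ end marks and the crossing arcs that leave it. A \emph{setting} of
$P_i$ is a bijection that assigns to each of its exits one of its entries, of
strictly smaller date.

Given a routing, list for each path the start mark of its first arc, its crossing
arcs in order, and the end mark of its last arc. Every mark and every crossing
arc is listed exactly once. Two consecutive items of a list are an entry and a
later exit of the same processor, so the lists define a setting of every
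processor. Following these $p$ settings backward from the end marks recovers the
lists, and hence the permutation. Thus $\gamma$ is at most the product of the
numbers of settings of the processors.

\emph{Counting.} For $j\in[K]$, let
\[
t_{ij}=\#\{\text{entries of $P_i$ of date less than $j$}\}
      -\#\{\text{exits of $P_i$ of date less than $j$}\}.
\]
In the sum over $i$ the crossing arcs cancel and the start marks remain, so
$\sum_i t_{ij}=N$. Build a setting of $P_i$ by serving its exits in order of
date. The exits served before date $j$ take only entries of date less than $j$,
and therefore leave exactly $t_{ij}$ such entries free. In particular
$t_{ij}\ge0$, because a setting exists. The $s_{ij}$ exits of date $j$ can then
be served in at most $t_{ij}^{\,s_{ij}}$ ways. Last, the end marks are matched
with the $U_i$ remaining entries in $U_i!$ ways. So $P_i$ has at most
$U_i!\prod_j t_{ij}^{\,s_{ij}}$ settings.
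\end{proof}

We restate the theorem and complete its proof.

\mainlb*

\begin{proof}
Put $a=\max\{N/p,\,e\}$ and $f(t)=a\,e^{t/a-1}$. For $t\ge0$ we have $f(t)\ge t$,
because $e^{x-1}\ge x$, and $f(t)\ge1$, because $a\ge e$. Whenever
$t_1+\dots+t_p=N$,
\begin{equation}\label{eq:M}
\prod_{i=1}^p f(t_i)\ =\ a^p e^{N/a-p}\ =\ M,
\qquad\text{where}\quad
M=\begin{cases}(N/p)^p&\text{if } p\le N/e,\\ e^{N/e}&\text{otherwise.}\end{cases}
\end{equation}
The geometric mean of $1,\dots,k$ increases with $k$, so
\begin{equation}\label{eq:U}
\prod_{i=1}^p U_i!\ \le\ \prod_{i=1}^p (U!)^{U_i/U}\ =\ (U!)^{N/U}.
\end{equation}
In Lemma~\ref{lem:product} we have
$t_{ij}^{\,s_{ij}}\le f(t_{ij})^{s_{ij}}\le f(t_{ij})^{\Delta h_j}$. Therefore
\[
\gamma\ \le\ (U!)^{N/U}\prod_{j=1}^K\Bigl(\prod_{i=1}^p f(t_{ij})\Bigr)^{\Delta h_j}
\ =\ (U!)^{N/U}M^{\Delta H_\A}.
\]
Taking logarithms and dividing by $\Delta\log M>0$ gives both cases.
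\end{proof}

\section{The Lower Bound with Recomputation}\label{sec:rec}

\subsection{Labeling the Messages}

With recomputation a node may belong to several processors, and crossing arcs are
no longer defined. However, a path of $G$ can still be traced backward through
the execution, as in dominator arguments~\cite{HongK81}, and one message still
serves at most $\Delta$ paths of a routing. We record these paths on the
messages, and count the possible records one superstep at a time, in the manner
of~\cite{AggarwalV88,BSS17}.

\reclb*

\begin{proof}
If $\Delta=1$, there is only one routing, so $\gamma=1$ and the bound is trivial.
Let $\Delta\ge2$, and let $a$, $f$, and $M$ be as above. It suffices to show that
$\gamma\le(U!)^{N/U}M^{\Delta H_\A}$.

\emph{Labels.} Select one evaluation of each output node, and let $U_i\le U$ be
the total in-degree of the output nodes whose selected evaluation is on $P_i$.
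Again $\sum_iU_i=N$. For each operand of each evaluation, fix the evaluation that
produced it and the sequence of messages, possibly empty, that delivered it.

Given a routing, start at the selected evaluation of the last node of path $k$,
and follow the operands backward along the path. Read forward, the messages met
form a \emph{chain}: their supersteps strictly increase, and each is sent by the
receiver of the previous one. The chain starts at the only processor that
evaluates the first node of path $k$, a processor that does not depend on the
routing. It ends at the processor of the selected evaluation. (If the chain is
empty, the two processors coincide.) \emph{Label} each message with the set of
all $k$ whose chain contains it. If the message carries a result of node $u$,
the corresponding paths leave $u$ by distinct arcs. Hence every label has at
most $\Delta$ elements.

\emph{One message.} The number $b(t)$ of subsets of $[t]$ with at most $\Delta$
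elements satisfies $b(t)\le f(t)^\Delta$. For $t=0$ this holds because $b(0)=1$.
For $t=1$ we have $b(1)=2<e^{2/e}\le f(1)^\Delta$, because $a\,e^{1/a-1}$
increases with $a$ for $a\ge e$. For $t\ge2$, each nonempty subset counted is the
image of a map $[\Delta]\to[t]$, and $\{1,2\}$ is the image of at least two maps,
which makes up for the empty set. Thus $b(t)\le t^\Delta\le f(t)^\Delta$.

\emph{Counting.} Fix the labels of the messages sent before superstep $j$. They
determine the current position of each chain $k$: it is the receiver of the last
of these messages whose label contains $k$, or the starting processor if there is
none. Let $t_i$ chains be at $P_i$, so that $\sum_i t_i=N$. Only these chains can
appear in the label of a message sent by $P_i$ in superstep $j$. By~\eqref{eq:M},
the messages of this superstep can be labeled in at most
$\prod_i b(t_i)^{h_j}\le M^{\Delta h_j}$ ways. So at most $M^{\Delta H_\A}$
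labelings arise from routings. A labeling determines the processor at which each
chain ends, and is therefore compatible with at most $\prod_iU_i!$ permutations.
Inequality~\eqref{eq:U} completes the proof.
\end{proof}

\subsection{Fast Fourier Transform}

The $n$-input FFT DAG (the butterfly) has $N=2n$, $\Delta=2$, and $n(\log n-1)$
internal nodes, each of which can pair its arcs in two ways. Each input is joined
to each output by a unique path, so distinct routings have distinct permutations
and $\gamma=2^{n(\log n-1)}$, as noted in~\cite{BSS17}. Suppose that $p\le2n/e$,
that each input node is evaluated by only one processor, and that no processor
evaluates more than $q\le n$ output nodes. Take $U=2q$ and use
$(U!)^{N/U}\le(2q)^{2n}$. Theorem~\ref{thm:rec} then gives, with recomputation
allowed,
\[
H_\A\ \ge\ \frac{n\log\bigl(n/(8q^2)\bigr)}{2p\log(2n/p)}.
\]
For evenly spread outputs ($q=n/p$) and $n^{3/4}\le p\le n/2$, this is
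$\Omega\bigl(n\log n/(p\log(n/p))\bigr)$, which matches Valiant's
algorithm~\cite{Valiant90}. The bound with recomputation given in~\cite{BSS17} is
$\Omega\bigl(n\log n/(p\log((n/p)\log n))\bigr)$, which is of smaller order when
$\log(n/p)=o(\log\log n)$.

\section{Conclusions}\label{sec:conclusions}

The switching potential bound follows from counting the settings of $p$ switches,
one for each processor. Neither of our proofs uses a limit on the number of
messages received, so both theorems hold even when $h_j$ is only the largest
number of messages \emph{sent} by a processor in superstep $j$. A natural next
step is to determine the best bound with recomputation when each input is
available to a prescribed number of processors.

\begin{thebibliography}{10}

\bibitem{AggarwalCS90}
A.~Aggarwal, A.~K. Chandra, and M.~Snir.
\newblock Communication complexity of {PRAMs}.
\newblock {\em Theoret. Comput. Sci.}, 71(1):3--28, 1990.

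\bibitem{AggarwalV88}
A.~Aggarwal and J.~S. Vitter.
\newblock The input/output complexity of sorting and related problems.
\newblock {\em Comm. ACM}, 31(9):1116--1127, 1988.

\bibitem{BSS12}
G.~Bilardi, M.~Scquizzato, and F.~Silvestri.
\newblock A lower bound technique for communication on {BSP} with application to
  the {FFT}.
\newblock In {\em Proceedings of Euro-Par}, pages 676--687, 2012.

\bibitem{BSS17}
G.~Bilardi, M.~Scquizzato, and F.~Silvestri.
\newblock A lower bound technique for communication in {BSP}.
\newblock arXiv:1707.02229, 2017. Also in {\em ACM Trans. Parallel Comput.},
  4(3), doi:10.1145/3181776.

\bibitem{DongWY26}
Q.~Dong, Y.~Wang, and K.~Yi.
\newblock Communication-oblivious permutation and sorting.
\newblock arXiv:2610.39922, 2026.

\bibitem{GoldmanJW75}
J.~R. Goldman, J.~T. Joichi, and D.~E. White.
\newblock Rook theory. {I}. {R}ook equivalence of {F}errers boards.
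\newblock {\em Proc. Amer. Math. Soc.}, 52:485--492, 1975.

\bibitem{HongK81}
J.-W. Hong and H.~T. Kung.
\newblock {I/O} complexity: The red-blue pebble game.
\newblock In {\em Proceedings of the 13th ACM Symposium on Theory of Computing
  (STOC)}, pages 326--333, 1981.

\bibitem{ScquizzatoS14}
M.~Scquizzato and F.~Silvestri.
\newblock Communication lower bounds for distributed-memory computations.
\newblock In {\em Proceedings of the 31st Symposium on Theoretical Aspects of
  Computer Science (STACS)}, pages 627--638, 2014.

\bibitem{Shannon50}
C.~E. Shannon.
\newblock Memory requirements in a telephone exchange.
\newblock {\em Bell System Tech. J.}, 29(3):343--349, 1950.

\bibitem{Valiant90}
L.~G. Valiant.
\newblock A bridging model for parallel computation.
\newblock {\em Comm. ACM}, 33(8):103--111, 1990.

\end{thebibliography}

\end{document}
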